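# Optimality of Homotopy Initialization for Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search needs a good starting point. For third-order tensor PCA with signal strength $\tau$, infinite Gaussian smoothing supplies one whose correlation with the signal $v$ is about $\sqrt3\,\tau/n$. This beats a random guess throughout the hard regime $\sqrt n\ll\tau\ll n^{3/4}$. We ask whether any efficient algorithm can do better.

Assuming only that recovery at order $p$ is hard polynomially below $n^{p/4}$, we determine the correlation of every polynomial-time algorithm in that range, including its fluctuations. There is an explicit vector $m$, a finite sum over connected graphs, such that $\sqrt n\,\langle x,v-m\rangle$ is asymptotically standard Gaussian for every efficiently computable unit vector $x$. For odd $p$ the first term of $m$ is the homotopy initialization, which is therefore optimal with the right constant. For even $p$ we have $m=0$, and no warm start exists.

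## 1 Introduction

Many guarantees in nonconvex optimization have two stages. An initialization finds a point correlated with the solution, and local search improves it. When such a method fails, it is natural to look for a better initialization. The usual hardness conjectures seem to give little guidance here, since they concern full recovery and a starting point only needs a small correlation.

In this paper we show that, for tensor PCA, hardness of full recovery determines the quality of every efficient initialization.

### 1.1 Homotopy Initialization

The homotopy method convolves an objective with a Gaussian kernel and follows the maximizer as the smoothing is removed. Anandkumar, Deng, Ge and Mobahi [1] proposed using the maximizer $x^\dagger$ of the infinitely smoothed objective as a general way to initialize local search. For a cubic form $T(x,x,x)$ on the sphere, it is
$$x^\dagger=z/\|z\|,\qquad z_j=\sum_i(T_{iij}+T_{iji}+T_{jii}).$$
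The same point arises in averaged gradient descent [2] and in local search for sparse tensor PCA [3]. The authors of [3] remark that they know no counterpart for even order.

### 1.2 Tensor PCA

In the model of Richard and Montanari [4] we observe
$$T=\tau v^{\otimes p}+A,$$
where $v\in\mathbb R^n$ is a unit vector and $A$ has independent standard Gaussian entries. Recovery is statistically possible once $\tau\gg\sqrt n$. Polynomial-time algorithms work at the scale $n^{p/4}$ [1, 5], down to any constant multiple of it [6, 7]. Low-degree bounds [8] and reductions between closely related models [9, 10] suggest that this exponent cannot be improved.

For $p=3$, a power step in the analysis of [1] turns correlation $c$ into roughly $\tau c^2/\sqrt n$. Hardness of recovery thus rules out correlations well above $\sqrt n/\tau$. This leaves a large gap. At $\tau=n^{0.6}$ the bound is $n^{-0.1}$, while $x^\dagger$ achieves $n^{-0.4}$.

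Two lines of work are closest to ours. Kunisky, Moore and Wein [11] index equivariant polynomials of a tensor by multigraphs and bound the correlation of low-degree estimators; see also [12]. Our graph polynomials are variants of theirs, but their bounds concern polynomials only. Following Hirahara and Shimizu [13], Nagda and Raghavendra [14] derive the optimal advantage of all efficient *tests* from the planted clique conjecture. Nagda and Wein [15] amplify weak tests in Gaussian models. From [14] we take the idea of subtracting a low-degree part from an algorithm and damping the remainder with a noise operator.

| Vector | Correlation with $v$ | Time |
|---|---|---|
| Random | $\Theta(n^{-1/2})$ | $O(n)$ |
| Homotopy initialization $x^\dagger$ [1] | $\sqrt3\,\tau/n$ | $O(n^2)$ |
| **Best efficient vector (this paper)** | $\frac{\sqrt3\,\tau}{n}\big(1+(\frac{45}{2}+o(1))\frac{\tau^4}{n^3}\big)$ | Poly |
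| **Best efficient vector orthogonal to $x^\dagger$ (this paper)** | $(\sqrt{135}+o(1))\,\tau^3/n^{5/2}$ | Poly |
| Maximum likelihood [4] | $1-o(1)$ | Exp |

*Table 1: Correlations for $p=3$ and $\tau=n^a$ with $1/2<a<3/4$, up to an additive $n^{-1/2+o(1)}$. Optimality assumes Conjecture 1.*

### 1.3 Contributions

**Theorem 1.1 (informal).** *Suppose recovery is hard polynomially below $n^{p/4}$. In that range there is an explicit vector $m(T)$ of constant-degree polynomials such that the unit output $x$ of any polynomial-time algorithm satisfies*
$$\sqrt n\,\langle x,v-m(T)\rangle\ \Rightarrow\ \mathcal N(0,1).$$

For $\tau\gg\sqrt n$ the tensor essentially determines $v$ up to sign. Yet along every direction that can be computed efficiently, $v$ looks like a sample from $\mathcal N(m,I/n)$. The assumption is necessary, because $\|m\|=o(1)$ and so the conclusion itself rules out recovery.

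**Theorem 1.2 (informal).** *Under the same assumption, for $p=3$ and $\tau=n^a$ with $1/2<a<3/4$, every efficient unit vector satisfies*
$$\langle x,v\rangle=\frac{\sqrt3\,\tau}{n}\big(\langle x,x^\dagger\rangle+o(1)\big).$$
*For even $p$, every efficient unit vector has asymptotically the same correlation law as a random guess.*

Thus an efficient algorithm matches $x^\dagger$ only by returning nearly the same vector. Table 1 also shows two transitions inside the hard regime. Directions orthogonal to $x^\dagger$ become informative at $\tau=n^{2/3}$. The possible gain over $x^\dagger$ exceeds the random fluctuations from $\tau=n^{7/10}$ on.

## 2 Preliminaries

In this section we state the hardness assumption and introduce the polynomials from which $m$ is built.

### 2.1 The Hardness Conjecture

Fix $p\ge3$, and let $v$ be uniform on the unit sphere. A random rotation reduces an arbitrary signal to this case. Algorithms may use real arithmetic and Gaussian samples, and *efficient* means randomized polynomial time on all inputs.

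**Conjecture 1.** *Let $b<p/4$. Any efficient algorithm with input $n^bv^{\otimes p}+A$ finds a unit vector $u$ with $|\langle u,v\rangle|\ge0.8$ with probability at most $1/2$, for all large $n$.*

Throughout, $\tau=n^a$ for a fixed $a\in(0,p/4)$. We fix an integer $J\ge\max\{3,1/(p-4a)\}$ and set
$$\alpha=\tau n^{-p/4},\qquad\beta=n^{-1/(4J)},\qquad\text{so that }\alpha\le\beta.$$
We write $X=O_*(y)$ if $\|X\|_{L^q}=O(y)$ for every fixed $q$. By Hölder's inequality such bounds can be multiplied. They imply $|X|\le n^\varepsilon y$ *with high probability*, meaning probability $1-n^{-\omega(1)}$.

### 2.2 Tensors and Hermite Polynomials

Let $V=(\mathbb R^n)^{\otimes p}$. Tensor norms are Frobenius norms, $P[U]$ contracts the last indices of $P$ with $U$, and orthogonal matrices act on all modes. Odd moments of $v$ vanish, and
$$\mathbb E\,v^{\otimes2k}=\frac{\sum_\pi I_\pi}{n(n+2)\cdots(n+2k-2)}.\tag{1}$$
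Here $\pi$ ranges over perfect matchings of the modes, and $I_\pi$ has an identity matrix on each pair. Since $\|I_\pi\|=n^{k/2}$, Cauchy–Schwarz gives
$$\mathbb E\|P[v^{\otimes k}]\|^2=O(n^{-k/2})\,\|P\|^2.\tag{2}$$

The symmetric Hermite tensors $H_k(Y)\in V^{\otimes k}$ are defined by $e^{\langle\theta,Y\rangle-\|\theta\|^2/2}=\sum_k\langle\theta^{\otimes k},H_k(Y)\rangle/k!$. We use four facts, the first three of which are standard [16].

**(H1)** If $f$ is tensor-valued with polynomial growth and $g(\theta)=\mathbb Ef(\theta+\eta A)$, then
$$\eta^k\nabla^kg(\theta)=\mathbb E[f(\theta+\eta A)\otimes H_k(A)],\qquad\mathbb E\|f(\theta+\eta A)\|^2=\sum_{k\ge0}\frac{\eta^{2k}}{k!}\|\nabla^kg(\theta)\|^2.$$

**(H2)** $H_k(\theta+A)=\sum_{S\subseteq[k]}\theta^{\otimes S}\otimes H_{k-|S|}(A)$, with $\theta$ placed in the positions $S$.

**(H3)** $\langle U,H_j\rangle\langle U',H_{j'}\rangle=\sum_\sigma\langle U\otimes_\sigma U',H_{j+j'-2|\sigma|}\rangle$. Here $\sigma$ ranges over partial matchings between $[j]$ and $[j']$, and $\otimes_\sigma$ contracts the matched copies of $V$.

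**(H4)** For a partition $\mathcal P$ of $[j]$, let $\|U\|_{\mathcal P}\le\|U\|$ be the supremum of $\langle U,\bigotimes_{I\in\mathcal P}Z_I\rangle$ over unit tensors $Z_I\in V^{\otimes I}$. For $j\ge1$ and all $q\ge2$,
$$\|\langle U,H_j(A)\rangle\|_{L^q}\le C_j\sum_{\mathcal P}q^{|\mathcal P|/2}\|U\|_{\mathcal P}.$$
This is Latała's inequality [17] in the form of [18, Theorem 1.3].

### 2.3 Diagrams

A *diagram* $\Gamma$ has $j$ labeled vertices with $p$ labeled slots each, $l$ labeled legs, and a perfect matching of these $pj+l$ points. A pair of two slots is an *edge*, and $e(\Gamma)$ counts the edges. We call $\Gamma$ *connected* if $j\ge1$, its multigraph is connected, and every leg is paired with a slot.

Place the symmetrization of $Y_i\in V$ at vertex $i$, place $x$ on each leg, and contract along the matching. Write the result as $\langle U_\Gamma(x),Y_1\otimes\cdots\otimes Y_j\rangle$, and define
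$$\Gamma(Y;x)=\langle U_\Gamma(x),H_j(Y)\rangle.$$
If $l=1$, we define the vector $w_\Gamma(Y)$ by $\Gamma(Y;x)=\langle w_\Gamma(Y),x\rangle$.

A *splicing* of $\Gamma$ and $\Gamma'$ matches $t\ge0$ vertices of $\Gamma$ with $t$ vertices of $\Gamma'$, and picks a bijection of slots for each matched pair. The matched vertices are deleted and corresponding slots are joined. This creates paths and cycles that alternate between the two diagrams. Shortening each path to a single pair gives a new diagram $\Delta$. If $\nu$ is the number of cycles, (H3) becomes
$$\Gamma(Y;x)\,\Gamma'(Y;x)=\sum_{\text{splicings}}p!^{-t}\,n^\nu\,\Delta(Y;x).\tag{3}$$
The term with $t=0$ is the disjoint union $\Gamma\sqcup\Gamma'$. Each cycle uses at least two of the $pt$ joints, so $\nu\le pt/2$.

**Lemma 1 (Size of a Diagram).** *For a fixed unit vector $x$, we have $\Gamma(A;x)=O_*(n^{e(\Gamma)/2})$. If $\Gamma$ is connected, then $\sup_{\|x\|\le1}|\Gamma(A;x)|=O_*(n^{(e(\Gamma)+1)/2})$.*

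The proof is in Appendix A.1.

## 3 The Best Efficient Initialization

Let $\mathcal C_j$ be the set of connected diagrams with $j$ vertices and one leg. Define
$$m(T)=\sum_{j=1}^J\frac{\tau^j}{j!\,n^{(pj+1)/2}}\sum_{\Gamma\in\mathcal C_j}w_\Gamma(T),\qquad\rho^2=\frac1{\sqrt n}\sum_{j=1}^J\frac{|\mathcal C_j|}{j!}\,\alpha^{2j}.$$
This follows the familiar expansion of a mean in connected Feynman diagrams. The set $\mathcal C_j$ is empty unless $pj$ is odd, so $m=0$ for even $p$.

For odd $p$, the first term $m_1$ is a positive multiple of $z=\mathbb E[\langle T,g^{\otimes p}\rangle g]$, where the expectation is over $g\sim\mathcal N(0,I)$. When the smoothing radius $t$ is large, the leading part of the smoothed objective is $t^{p-1}\langle z,x\rangle$. Hence $m_1/\|m_1\|=x^\dagger$.

**Theorem 3.1.** *Assume Conjecture 1. Let $x=x(T)$ be a unit vector computed by an efficient algorithm, and let $\mu_r$ be the $r$-th moment of $\mathcal N(0,1)$. For every fixed $r\ge1$,*
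$$\mathbb E\big(\sqrt n\,\langle x,v-m(T)\rangle\big)^r=\mu_r+O(\beta).$$
*In particular, $\sqrt n\,\langle x,v-m(T)\rangle$ converges in law to $\mathcal N(0,1)$.*

For odd $p$, put $\rho_1=\sqrt{p!!}\,\tau n^{-(p+1)/4}$ and $\rho_2=(\rho^2-\rho_1^2)^{1/2}=\Theta(\alpha^2\rho_1)$.

**Corollary 3.2.** *Assume Conjecture 1, let $p$ be odd, and fix $\varepsilon>0$ and an efficient unit vector $x$. The following hold with high probability, up to an additive $n^{-1/2+\varepsilon}$.*

1. *$|\langle x,v\rangle|\le\rho$. The vector $m/\|m\|$ attains $\rho$, and $x^\dagger$ attains $\rho_1=(1-O(\alpha^4))\rho$.*
2. *$|\langle x,v\rangle-\rho_1\langle x,x^\dagger\rangle|\le\rho_2$. Some efficient unit vector orthogonal to $x^\dagger$ attains $\rho_2$.*

For $p=3$ we have $|\mathcal C_1|=3$ and $|\mathcal C_3|=9!!-3\cdot3\cdot5!!=810$. So $\rho^2=n^{-1/2}(3\alpha^2+135\alpha^6+O(\alpha^{10}))$, which gives Table 1. The failure probability is $n^{-\omega(1)}$, so polynomially many restarts do not help.

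The proof has two parts. We first show that a smoothed efficient algorithm behaves like a polynomial. In Section 4 we then find all directions in which such a polynomial can see the signal.

### 3.1 Smoothing an Algorithm by Noise Injection

We apply Gaussian smoothing to the algorithm, viewed as a function of its input. A randomized map $F:V\to(\mathbb R^n)^{\otimes r}$ is *equivariant* if $F(OY)$ and $OF(Y)$ have the same law for every orthogonal $O$. Its smoothing is $G(\theta)=\mathbb EF(\theta+A)$.

**Theorem 3.3.** *Assume Conjecture 1, and fix integers $r\ge0$ and $C\ge1$. There is a constant $d\ge C$ with the following property. Let $F$ be efficient and equivariant with $\|F\|\le1$, and let $Q_0$ be the degree-$d$ Taylor polynomial of $G$ at zero. Then for all large $n$ and all unit $v$,*
$$\|\nabla^i(G-Q_0)(\tau v^{\otimes p})\|\le n^{-C}\qquad(0\le i\le C).\tag{4}$$

To prove this, fix $b$ with $\max\{a,1/2\}<b<p/4$. Put $K=n^{(b-a)/2}$, and choose $d$ so that $5\tau K^{C+1-d}\le n^{-C}$ for large $n$. We show that Algorithm 1 recovers the signal at strength $n^b$ whenever (4) fails.

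For $0\le s\le\tau$ write $\theta_s=sv^{\otimes p}$. Let $Q_s$ be the polynomial of degree at most $d$ that satisfies
$$\mathbb E_v\nabla^kQ_s(\theta_s)=\mathbb E_v\nabla^kG(\theta_s)\qquad(0\le k\le d).\tag{5}$$
This linear system is unitriangular in the Taylor coefficients, so it has a unique solution. By (H1), its right side can be estimated by running $F$ on instances that we generate ourselves.

> **Algorithm 1: Recovery by Smoothing an Algorithm**
>
> **Input:** $T'=n^bv^{\otimes p}+A$, and access to $F$.
>
> For every multiple $s$ of $K^{-d-2}$ in $(0,\tau]$ and every $k\le d$:
>
> 1. Put $\eta=sn^{-b}$ and estimate $Q_s$ from (5).
> 2. By injecting fresh standard Gaussian tensors $B$, estimate
> $$\hat D=\frac{\mathbb E_B\big[F(\eta T'+\sqrt{1-\eta^2}\,B)\otimes H_k(B)\big]}{(1-\eta^2)^{k/2}}-\sum_{i=0}^{d-k}\frac{\eta^i}{i!}\nabla^{k+i}Q_s(0)[H_i(T')].$$
> 3. Flatten $\hat D$ along each mode into a matrix with $n$ rows, and record its top left singular vector.
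>
> **Return** the recorded vector $u$ that maximizes $|\langle T',u^{\otimes p}\rangle|$.

If (4) fails, then somewhere between $0$ and $\theta_\tau$ one derivative of $G-Q_s$ controls all the higher ones.

**Lemma 2 (A Dominant Derivative).** *If (4) fails and $n$ is large, then for some pair $(s,k)$ in Algorithm 1 the tensor $D(v)=\nabla^k(G-Q_s)(\theta_s)$ satisfies*
$$\|D\|\ge K^{-d}/2,\qquad\|\nabla^{k+i}(G-Q_s)(\theta_s)\|\le\sqrt{(k+i)!}\,K^i\|D\|\quad(i\ge1).$$

For this pair, $\hat D$ is close to $D(v)$. By (5), $D(v)$ has mean zero, and this forces it to reveal $v$.

**Lemma 3 (Reading Off the Signal).** *Let $D(v)$ be a tensor of order $L\ge1$ with $D(Ov)=OD(v)$ and $\mathbb E_vD(v)=0$. Some flattening $M$ along one mode satisfies $MM^\top=\lambda vv^\top+\lambda'(I-vv^\top)$, where $\lambda+\lambda'\ge\|D\|^2/L^2$ and $\lambda'\le\|D\|^2/(n-1)$.*

Both lemmas and Theorem 3.3 are proved in Appendix A.2.

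**Remark 1.** The conjecture is used at a single exponent $b$. For $a\ge1/2$, any efficient algorithm violating Theorem 3.1 at strength $n^a$ therefore yields recovery at $n^{a+\delta}$ for every small $\delta>0$, along infinitely many $n$. Our results do not cover $\tau=n^{p/4-o(1)}$.

## 4 Characterizing the Informative Directions

Let $W(Y)$ be the span of the vectors $w_\Gamma(Y)$ with $\Gamma\in\mathcal C_1\cup\dots\cup\mathcal C_J$. This space has bounded dimension and contains $m(Y)$. We study it and its complement separately. The proofs are in Appendix A.3.

### 4.1 Outside the Subspace

**Lemma 4.** *For every diagram $\Gamma$ with $j\ge1$ vertices,*
$$\sup_{\|x\|\le1,\ x\perp W(A)}(\beta n^{-p/4})^j\,|\Gamma(A;x)|=O_*(\beta).$$

With this normalization, a connected diagram can be large only if it has one leg and few vertices. Such diagrams vanish on $W(A)^\perp$. The supremum matters because an algorithm chooses $x$ after seeing the noise.

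### 4.2 Inside the Subspace

Two diagrams are isomorphic if they differ by permuting the vertices and the slots within each vertex. Isomorphic diagrams give the same polynomial. Let $\mathcal G$ contain one diagram from each class in $\mathcal C_1\cup\dots\cup\mathcal C_J$. For $\Gamma\in\mathcal G$ with $j$ vertices, set
$$\hat w_\Gamma=n^{-(pj+1)/4}w_\Gamma,\qquad c_\Gamma=\alpha^jn^{-1/4},\qquad\gamma_\Gamma=|\mathrm{Aut}\,\Gamma|/p!^j.$$
The class of $\Gamma$ has $j!/\gamma_\Gamma$ members, so
$$m=\sum_{\Gamma\in\mathcal G}\frac{c_\Gamma}{\gamma_\Gamma}\hat w_\Gamma,\qquad\rho^2=\sum_{\Gamma\in\mathcal G}\frac{c_\Gamma^2}{\gamma_\Gamma}.\tag{6}$$
For a disjoint union $\Delta$ of copies of members of $\mathcal G$, let $\zeta_\Delta(x)=n^{-e(\Delta)/2}\Delta(A;x)$. In particular $\zeta_\emptyset=1$ and $\zeta_\Gamma(x)=\sqrt n\langle\hat w_\Gamma(A),x\rangle$.

**Lemma 5.** *If $\Gamma\in\mathcal G$ occurs $k$ times in $\Delta$, then at any fixed unit vector,*
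$$\zeta_\Gamma\zeta_\Delta=\zeta_{\Gamma\sqcup\Delta}+k\gamma_\Gamma\zeta_{\Delta-\Gamma}+O_*(n^{-1/2}),$$
*where $\Delta-\Gamma$ omits one copy of $\Gamma$.*

Up to the error term, this is the recursion for Hermite polynomials of independent Gaussians with variances $\gamma_\Gamma$.

**Lemma 6.** *Let $\Gamma,\Gamma'\in\mathcal G$.*

*(a) For both $Y=A$ and $Y=T$, we have $\langle\hat w_\Gamma(Y),\hat w_{\Gamma'}(Y)\rangle=\gamma_\Gamma\mathbf 1_{\Gamma=\Gamma'}+O_*(n^{-1/4})$.*

*(b) $\sqrt n\,\langle\hat w_\Gamma(T),v-m(T)\rangle=\zeta_\Gamma(v)+O_*(\alpha)$.*

### 4.3 Combining the Two Parts

Lemmas 4–6 are unconditional. Together with Theorem 3.3, they show that an efficient algorithm can predict neither the signal outside $W$ nor the fluctuations $\zeta_\Gamma(v)$ inside it.

**Lemma 7.** *Assume Conjecture 1. Suppose an efficient algorithm maps $Y$ to a scalar $\phi(Y)=O(1)$ and a vector $y(Y)\perp W(Y)$ with $\|y\|\le1$. Fix $r\ge0$ and suppose $\phi\,y^{\otimes r}$ is equivariant. Then*
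$$\mathbb E\big[\phi(T)\,(\sqrt n\langle y(T),v\rangle)^r\,\zeta_\Delta(v)\big]=\mathbf 1_{\Delta=\emptyset}\,\mu_r\,\mathbb E\big[\phi(A)\|y(A)\|^r\big]+O(\beta).$$

Theorem 3.1 follows by splitting $x$ along $W$ and $W^\perp$ and expanding the moments. We do this in Appendix A.4.

## A Omitted Proofs

### A.1 Omitted Proof in Section 2

**Proof of Lemma 1.** Write $e=e(\Gamma)$. The tensor $U_\Gamma(x)$ is an average, over permutations of slots, of products of $e$ identity matrices and some unit vectors. So $\|U_\Gamma(x)\|\le n^{e/2}$, and (H4) gives the first claim.

For the second claim, allow different unit vectors on the $l$ legs. Fix a partition $\mathcal P$ of the vertices, with $e_{\mathcal P}$ edges inside blocks, and put a unit tensor on each block. Tracing out an edge inside a block multiplies the norm by at most $\sqrt n$. Contracting two different tensors along all shared indices gives norm at most the product of their norms. Hence $\|U_\Gamma\|_{\mathcal P}\le n^{e_{\mathcal P}/2}$.

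Connectivity gives $e-e_{\mathcal P}\ge|\mathcal P|-1$. So (H4) with $q=n$ bounds the $L^n$ norm by $O(n^{(e+1)/2})$. For $l\ge1$, the supremum of an $l$-linear form is at most twice its maximum over a $1/(2l)$-net in each argument. There are at most $(1+4l)^{nl}$ such tuples, so taking the maximum costs only a constant factor in $L^n$. ∎

### A.2 Omitted Proofs in Section 3.1

By (H1), $\|\nabla^kG\|\le\sqrt{k!}$ everywhere. The polynomial $Q_s$ is smooth in $s$, and it is equivariant because (5) has a unique solution. Write $R_s=G-Q_s$ and $\dot Q_s=\partial_sQ_s$.

**Proof of Lemma 2.** For a polynomial $P$ of degree at most $d$, let $|P|_K=\max_kK^{-k}\|\nabla^kP(0)\|$. Taylor's formula, (2) and $\alpha\le K^{-2}$ give, for $s\le\tau$,
$$\big(\mathbb E_v\|\nabla^kP(\theta_s)-\nabla^kP(0)\|^2\big)^{1/2}\le\sum_{i=1}^{d-k}O(\alpha^i)K^{k+i}|P|_K\le\tfrac12K^k|P|_K.$$
It follows that
$$|P|_K\le2\max_{k\le d}K^{-k}\|\mathbb E_v\nabla^kP(\theta_s)\|.\tag{7}$$
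If $P$ is equivariant, then $\|\nabla^kP(\theta_s)\|$ does not depend on $v$, so also
$$\|\nabla^kP(\theta_s)\|\le2K^k|P|_K.\tag{8}$$

Define $\Phi(s)=\max_{k\le d+1}K^{-k}\|\nabla^kR_s(\theta_s)\|$. By (5) and (7) we have $|Q_s|_K\le2$, and so $\Phi\le5$. Differentiating (5) in $s$ gives
$$\mathbb E_v\nabla^k\dot Q_s(\theta_s)=\mathbb E_v\nabla^{k+1}R_s(\theta_s)[v^{\otimes p}].$$
By (7), $|\dot Q_s|_K\le2K\Phi(s)$. With (8), the $s$-derivative of each $K^{-k}\nabla^kR_s(\theta_s)$ has norm at most $5K+20K$. Thus $\Phi$ is $25K$-Lipschitz.

Since $G-Q_0=R_\tau+\int_0^\tau\dot Q_s\,ds$, inequality (8) gives, for $i\le C$,
$$\|\nabla^i(G-Q_0)(\theta_\tau)\|\le K^i\Phi(\tau)+4K^{i+1}\int_0^\tau\Phi(s)\,ds\le5\tau K^{C+1}\sup\Phi.$$
If (4) fails, our choice of $d$ forces $\sup\Phi>K^{-d}$. By the Lipschitz bound, some grid point has $\Phi(s)\ge K^{-d}/2$.

The term $k=d+1$ in $\Phi(s)$ is at most $\sqrt{(d+1)!}\,K^{-d-1}$, so the maximum is attained at some $k\le d$. For this $k$ we have $\|D\|\ge K^{k-d}/2$. When $k+i\le d$, the second claim follows from maximality. When $k+i>d$, it follows from $\nabla^{k+i}R_s=\nabla^{k+i}G$ and $K^i\|D\|\ge1$. ∎

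**Proof of Lemma 3.** Let $M_i$ be the flattening along mode $i$. The matrix $M_iM_i^\top$ commutes with every orthogonal map that fixes $v$. It therefore equals $\lambda_ivv^\top+\lambda_i'(I-vv^\top)$, where $\lambda_i+(n-1)\lambda_i'=\|D\|^2$. These numbers do not depend on $v$.

For a unit vector $u\perp v$, let $Z=uv^\top-vu^\top$. By equivariance, the derivative of $D$ in direction $u$ is the sum over modes of $Z$ applied to that mode. Since $\|ZM_i\|^2=\lambda_i+\lambda_i'$, this derivative has squared norm at most $L\sum_i(\lambda_i+\lambda_i')$. As $D$ has mean zero, the Poincaré inequality on the sphere gives
$$(n-1)\|D\|^2\le\mathbb E\|\nabla_{\rm sphere}D\|^2\le(n-1)L\sum_i(\lambda_i+\lambda_i').$$
Take the mode with the largest summand. ∎

**Proof of Theorem 3.3.** Suppose (4) fails at a large $n$, and take $(s,k)$ from Lemma 2. We have $\eta T'=\theta_s+\eta A$ and $\eta\le K^{-2}$.

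First suppose all expectations in Algorithm 1 are exact, and write $\hat D=f(\eta T')$. By (H1), the first term of $f(Y)$ is the $k$-th derivative of $\mathbb EF(Y+\sqrt{1-\eta^2}B)$. By (H2), $\mathbb E\,\eta^iH_i(\theta/\eta+A)=\theta^{\otimes i}$. Hence $\mathbb Ef(\theta+\eta A)=\nabla^kR_s(\theta)$ for every $\theta$. Now (H1) and Lemma 2 give
$$\mathbb E\|\hat D-D\|^2=\sum_{i\ge1}\frac{\eta^{2i}}{i!}\|\nabla^{k+i}R_s(\theta_s)\|^2\le\|D\|^2\sum_{i\ge1}\frac{(k+i)!}{i!}K^{-2i}=O(K^{-2})\|D\|^2.$$

Each expectation in the algorithm is the mean of a tensor with polynomially many entries and polynomially bounded second moment. By (7), errors in the right side of (5) are amplified in $\hat D$ by at most a polynomial factor, on the high-probability event $\|T'\|\le n^p$. So polynomially many samples make the added error at most $K^{-d-1}$ with probability $1-o(1)$. Altogether $\|\hat D-D\|=o(\|D\|)$ with probability $1-o(1)$.

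The tensor $D$ is nonzero, equivariant and of mean zero, so its order $r+pk$ is positive. By Lemma 3 and the Davis–Kahan theorem, one recorded vector is within $o(1)$ of $\pm v$. The relative spectral gap is constant, so power iteration finds this vector efficiently.

Lemma 1 for one vertex with $p$ legs gives $\sup_{\|u\|=1}|\langle A,u^{\otimes p}\rangle|=O_*(\sqrt n)$. Since $b>1/2$, the returned vector has $|\langle u,v\rangle|=1-o(1)$ with probability $1-o(1)$. Conjecture 1 allows this for only finitely many $n$. ∎

### A.3 Omitted Proofs in Section 4

**Proof of Lemma 4.** Write $X_\Gamma=(\beta n^{-p/4})^j\Gamma(A;x)$, and use induction on $j$. All bounds below are for the supremum over admissible $x$. A pair of two legs contributes a factor $\|x\|^2\le1$ and can be removed. In particular $|X_\Gamma|\le1$ when $j=0$.

Suppose $\Gamma$ is connected with $l$ legs, so $e(\Gamma)=(pj-l)/2$. We use Lemma 1.

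- If $l=0$, there is no dependence on $x$, and $X_\Gamma=O_*(\beta^j)$.
- If $l\ge2$, then $X_\Gamma=O_*(\beta^jn^{1/2-l/4})=O_*(\beta)$.
- If $l=1$ and $j\le J$, then $X_\Gamma=0$ because $x\perp W(A)$.
- If $l=1$ and $j>J$, then $X_\Gamma=O_*(\beta^jn^{1/4})=O_*(\beta)$.

Otherwise $\Gamma=\Gamma_1\sqcup\Gamma_2$, where both parts have vertices. By (3),
$$X_\Gamma=X_{\Gamma_1}X_{\Gamma_2}-\sum_{\text{splicings with }t\ge1}p!^{-t}\beta^{2t}n^{\nu-pt/2}X_\Delta.$$
Every diagram on the right has fewer vertices, and $\nu\le pt/2$. So $X_\Gamma=O_*(\beta^2)$. ∎

**Proof of Lemma 5.** Apply (3). The term with $t=0$ is $\zeta_{\Gamma\sqcup\Delta}$. By Lemma 1, a splicing that produces $\Delta'$ contributes $O_*(n^\kappa)$, where
$$\kappa=\nu+\tfrac12\big(e(\Delta')-e(\Gamma)-e(\Delta)\big).$$
This exponent is a sum over the paths and cycles that contain a joint. Consider one with $h$ edges.

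- A cycle has $h\ge2$ and contributes $1-h/2$.
- A path between two surviving slots has $h\ge2$ and contributes $(1-h)/2$.
- A path with an end at a leg contributes $-h/2$. Here $h=0$ only when the leg of $\Gamma$ is joined directly to a leg of $\Delta$.

So $\kappa\le-1/2$ unless every joint lies on a cycle of length two or on such a direct path. In that case every edge meeting a deleted vertex has both ends deleted. If $t\ge1$, connectivity shows that all of $\Gamma$ is deleted, and the splicing is an isomorphism onto a component of $\Delta$. There are $k|\mathrm{Aut}\,\Gamma|$ such splicings. Each contributes $p!^{-j}\zeta_{\Delta-\Gamma}$, where $j$ is the number of vertices of $\Gamma$. ∎

**Proof of Lemma 6.** Let $u_1,\dots,u_n$ be an orthonormal basis. By Lemma 5,
$$\langle\hat w_\Gamma(A),\hat w_{\Gamma'}(A)\rangle=\frac1n\sum_h\zeta_\Gamma(u_h)\zeta_{\Gamma'}(u_h)=\frac1n\sum_h\zeta_{\Gamma\sqcup\Gamma'}(u_h)+\gamma_\Gamma\mathbf 1_{\Gamma=\Gamma'}+O_*(n^{-1/2}).$$
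Summing over $h$ joins the two legs into one new edge. By Lemma 1 the first term on the right is $O_*(n^{-1/2})$. This proves (a) for $Y=A$.

Now condition on $v$, fix a unit vector $x$, and expand $\Gamma(T;x)$ by (H2). The empty set gives $\Gamma(A;x)$, and the full vertex set gives $\tau^j\langle v,x\rangle$. For any other set $S$, let $e_S$ count the edges that meet $S$. The coefficient tensor of this term has norm at most $\tau^{|S|}n^{(e(\Gamma)-e_S)/2}$.

At least one edge leaves $S$, and at most one slot of $S$ is used by the leg. Hence $2e_S\ge p|S|$, and (H4) yields
$$\sqrt n\langle\hat w_\Gamma(T),x\rangle=\zeta_\Gamma(x)+\sqrt n\,c_\Gamma\langle v,x\rangle+O_*(\alpha).\tag{9}$$
If $x\perp v$, the sets containing the vertex at the leg contribute zero. The others satisfy $2e_S\ge p|S|+1$, so the error in (9) improves to $O_*(n^{-1/4})$.

Summing squares over a basis that contains $v$ gives $\|\hat w_\Gamma(T)-\hat w_\Gamma(A)\|=O_*(n^{-1/4})$. This proves (a) for $Y=T$. Finally, (6) and (a) give $\langle\hat w_\Gamma(T),m\rangle=c_\Gamma+O_*(\alpha n^{-1/2})$. Combining this with (9) at $x=v$ proves (b). ∎

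**Proof of Lemma 7.** Rescale so that $|\phi|\le1$, and let $F=\phi\,y^{\otimes r}$. Suppose $\Delta$ has $i$ vertices and $l$ components. Then $e(\Delta)=(pi-l)/2$ and $i\le Jl$. By (H1), the left side equals
$$n^{(r-e(\Delta))/2}\,\mathbb E_v\big\langle\nabla^iG(\tau v^{\otimes p}),\,v^{\otimes r}\otimes U_\Delta(v)\big\rangle.$$
Apply Theorem 3.3 with $C=r+i+1$. Replacing $G$ by $Q_0$ changes this expression by at most $1/n$, and turns it into
$$n^{(r-e(\Delta))/2}\sum_{j=0}^{d-i}\frac{\tau^j}{j!}\,\mathbb E\Big[\phi(A)\,\langle y(A),v\rangle^r\,\big\langle U_\Delta(v)\otimes v^{\otimes pj},H_{i+j}(A)\big\rangle\Big].$$
Here $v$ is independent of everything else and occurs $r+l+pj$ times. Averaging over $v$ by (1) gives a bounded number of terms $\phi(A)\Gamma(A;y(A))$, where $\Gamma$ has $i+j$ vertices. Each has coefficient at most
$$n^{(r-e(\Delta))/2}\,\tau^j\,n^{-(r+l+pj)/2}=\alpha^jn^{-l/4}n^{-p(i+j)/4}\le(\beta n^{-p/4})^{i+j},$$
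because $\alpha\le\beta$ and $n^{-l/4}=\beta^{Jl}\le\beta^i$.

By Lemma 4, all terms with $i+j\ge1$ contribute $O(\beta)$. The remaining term occurs only for $\Delta=\emptyset$, and it equals $(\mu_r+O(1/n))\,\mathbb E[\phi(A)\|y(A)\|^r]$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** Replace $x(Y)$ by $O^{-1}x(OY)$ for a uniformly random orthogonal $O$. This makes $x$ equivariant and preserves the law of $\langle x,v-m\rangle$.

Let $y$ be the projection of $x$ onto $W(Y)^\perp$. If the Gram matrix of the $\hat w_\Gamma(Y)$ has least eigenvalue at least $\min_\Gamma\gamma_\Gamma/2$, write
$$x=y+\sum_{\Gamma\in\mathcal G}\xi_\Gamma\hat w_\Gamma(Y).$$
Otherwise set all $\xi_\Gamma=0$. By Lemma 6(a), this second case has probability $n^{-\omega(1)}$ for both $Y=A$ and $Y=T$. The coefficients $\xi_\Gamma$ are bounded, and both they and $y$ are efficiently computable. For even $p$ the sum is empty and $y=x$.

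Since $y\perp m$, Lemma 6(b) gives
$$\sqrt n\langle x,v-m\rangle=S+O_*(\alpha),\qquad S=\sqrt n\langle y(T),v\rangle+\sum_\Gamma\xi_\Gamma(T)\,\zeta_\Gamma(v).$$
The exceptional event is absorbed in the error, because $\|m\|=O_*(1)$.

Let $g_0\sim\mathcal N(0,1)$ and $g_\Gamma\sim\mathcal N(0,\gamma_\Gamma)$ be independent of each other and of everything else. By Lemma 5 and induction on the degree, every fixed monomial $q$ in the variables indexed by $\mathcal G$ satisfies
$$q(\zeta(v))=\mathbb Eq(g)+\sum_{\Delta\ne\emptyset}a_\Delta\zeta_\Delta(v)+O_*(n^{-1/2}),$$
where the finitely many constants $a_\Delta$ are the Hermite coefficients of $q$.

Lemma 7 with $\phi=1$ and $\Delta=\emptyset$ shows that $\sqrt n\langle y,v\rangle=O_*(1)$. Hence $S=O_*(1)$, and the errors in the last two displays change fixed moments by $O(\beta)$. Expand $S^r$ and apply Lemma 7 to each term, taking $\phi$ to be a monomial in the $\xi_\Gamma$. This gives
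$$\mathbb ES^r=\mathbb E\Big(\|y(A)\|\,g_0+\sum_\Gamma\xi_\Gamma(A)\,g_\Gamma\Big)^r+O(\beta).$$
Given $A$ and the algorithm's randomness, the variable in parentheses is a centered Gaussian. By Lemma 6(a) its variance is
$$\|y\|^2+\sum_\Gamma\gamma_\Gamma\xi_\Gamma^2=\|x\|^2+O_*(n^{-1/4})=1+O_*(n^{-1/4}).$$
So $\mathbb ES^r=\mu_r+O(\beta)$. Convergence in law follows because the Gaussian distribution is determined by its moments. ∎

**Proof of Corollary 3.2.** By Theorem 3.1, $\langle x,v\rangle=\langle x,m\rangle+O_*(n^{-1/2})$. By (6) and Lemma 6(a), the norms of $m$, $m_1$ and $m-m_1$ are $\rho$, $\rho_1$ and $\rho_2$, each up to a factor $1+O_*(n^{-1/4})$. In the same way,
$$\langle m_1,m-m_1\rangle=\rho_1\rho_2\,O_*(n^{-1/4}).$$
Since $\rho=O(n^{-1/4})$, these relative errors change correlations by at most $n^{-1/2+\varepsilon/2}$ with high probability.

The two upper bounds follow from Cauchy–Schwarz applied to $\langle x,m\rangle$ and $\langle x,m-m_1\rangle$. The values $\rho$, $\rho_1$ and $\rho_2$ are attained by normalizing, respectively, $m$, $m_1$, and the projection of $m$ orthogonal to $m_1$. ∎
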